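# Smallest Faithful Locally Ideal Zero-One Programs for Piecewise Linear Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Padberg proved that the incremental model of a piecewise linear function with $k$ pieces is locally ideal. It has $k-1$ zero-one variables and $2k$ inequalities. We compare it with all locally ideal models of the graph of the function that are *faithful*, which means that the argument and the zero-one variables determine the remaining variables. The standard models are all faithful. For any given breakpoints there is an increasing concave function for which every such model with $m\le k-1$ independent zero-one variables needs at least $k+m+1$ inequalities, variable bounds included. Up to an affine change of variables, only the incremental model attains this bound. The worst-case minimum size of a faithful locally ideal model is therefore $k+\Theta(\log k)$, whereas $O(\sqrt k)$ inequalities suffice without ideality. We also prove worst-case bounds for faithful locally ideal models of separable functions and of functions on triangulations.

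## Introduction

A piecewise linear function can be written into a mixed zero-one program in many ways. Two criteria guide the choice: the strength of the linear programming relaxation and its size. A model is *locally ideal* if the zero-one variables are integral at every extreme point of its relaxation. Padberg (1998) proved that the incremental model, his Model I, is locally ideal. He also proved that, for three or more pieces, the textbook convex combination model has a strictly larger relaxation with fractional extreme points.

Further locally ideal models have been found since; see Vielma, Ahmed and Nemhauser (2010) and Huchette and Vielma (2023). For $k$ pieces, the logarithmic model of Vielma and Nemhauser (2011) lowers the number of inequalities from $2k$ to at most $k+1+2\lceil\log_2k\rceil$.

The closest earlier lower bound is due to Vielma (2018, Proposition 3). He shows that $k+1+\lceil\log_2k\rceil$ inequalities are needed in an embedding formulation of the SOS2 constraint. Such a formulation uses only zero-one variables and the $k+1$ convex multipliers of the breakpoints, and its inequalities do not depend on the function. Its dimension alone forces more than $k$ inequalities.

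A model of one given function need not contain these multipliers. It may use few continuous variables, with coefficients tailored to the function values. The usual tools then give no linear bound. Counting parameters, as in Fiorini, Rothvoß and Tiwary (2012), leads to the order $\sqrt k$. The convex hull of the graph is a polygon, and by Shitov (2020) it has an extended formulation with $O(k^{2/3})$ inequalities.

We prove a bound that allows arbitrary auxiliary variables and arbitrary real coefficients. Besides local ideality we assume that the model is faithful: fixing the argument and the zero-one variables leaves at most one solution. The incremental, convex combination, disaggregated, multiple choice, logarithmic and binary zig-zag models all have this property. Within this class and for a worst-case function, Theorem 1 gives a lower bound in terms of the number of zero-one variables and identifies Model I as the only model that attains it. It also extends Vielma's bound to the whole class. We do not know whether faithfulness can be dropped.

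The proof shrinks the kinks of the function to zero one at a time and follows the relaxation to the limit. It is classical that the number of facets cannot increase in a limit; see Eggleston, Grünbaum and Klee (1964). We need a refinement, Lemma 2, which charges every dimension lost by a certain face to a lost facet. Pashkovich and Weltge (2015) showed earlier, for heptagons and by other means, that restricting the extreme points of an extended formulation can cost an additional inequality.

## 1. The models

Let $D\subset\mathbb R^n$ be a polytope of dimension $n\ge1$ and let $\phi:D\to\mathbb R$ be continuous and piecewise linear. A *model* of $\phi$ is a polyhedron

$$Q\subseteq\{(x,y,u,z)\in\mathbb R^n\times\mathbb R\times\mathbb R^p\times[0,1]^q\}$$

whose *solutions*, the points with $z\in\{0,1\}^q$, project onto the graph $\{(x,\phi(x)):x\in D\}$. Thus we identify a model with its relaxation. It is *locally ideal* if all its extreme points are solutions.

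The *size* $r(Q)$ is the number of facets of $Q$. This is the least number of inequalities in a description of $Q$, where bounds on variables are counted and equations are not. The *rank* $m$ is the dimension of the projection of $Q$ onto $z$, that is, the number of affinely independent zero-one variables.

A model is *faithful over* a nonempty set $C\subseteq D$ if two solutions with the same $z$ and the same $x\in C$ coincide. It is *faithful* if it is faithful over $D$.

A model that is faithful over some $C$ is bounded. To see this, follow a recession direction from a solution with $x\in C$. The vector $z$ is bounded and hence stays constant, so the whole ray consists of solutions. Then $x$ stays constant as well, and faithfulness forces the direction to be zero.

For $n=1$ let $a_0<\dots<a_k$ be the breakpoints and let $b_\ell=\phi(a_\ell)$. With scaled continuous variables, Model I reads

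$$x=a_0+\sum_{\ell=1}^k(a_\ell-a_{\ell-1})u_\ell,\qquad y=b_0+\sum_{\ell=1}^k(b_\ell-b_{\ell-1})u_\ell,$$

$$1\ge u_1\ge z_1\ge u_2\ge\dots\ge z_{k-1}\ge u_k\ge0. \tag{1}$$

It is a simplex with $2k$ vertices. Its solutions form $k$ disjoint edges, one over each piece of the graph. It is faithful and locally ideal, with rank $k-1$ and size $2k$.

For the logarithmic model let $m=\lceil\log_2k\rceil$. Take distinct vectors $h^1,\dots,h^k\in\{0,1\}^m$ such that consecutive ones differ in one coordinate, and put $h^0=h^1$, $h^{k+1}=h^k$. The constraints are

$$(x,y)=\sum_{\ell=0}^k(a_\ell,b_\ell)\xi_\ell,\qquad\sum_{\ell=0}^k\xi_\ell=1,\qquad\xi\ge0,$$

$$\sum_{\ell=0}^k\min\{h^\ell_t,h^{\ell+1}_t\}\,\xi_\ell\le z_t\le\sum_{\ell=0}^k\max\{h^\ell_t,h^{\ell+1}_t\}\,\xi_\ell\quad\text{for }1\le t\le m. \tag{2}$$

This model is locally ideal. Its solutions are the points at which, for some $\ell$, we have $z=h^\ell$ and $\xi$ is supported on $\{\ell-1,\ell\}$; see Vielma and Nemhauser (2011) and Vielma (2018, Corollary 3). Hence it is faithful, and its size is at most $k+1+2\lceil\log_2k\rceil$.

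## 2. Limits of relaxations

A *ladder* consists of $n$-dimensional polytopes $C_1,\dots,C_N\subseteq D$ and nonnegative continuous piecewise linear functions $g_1,\dots,g_{N-1}$ on $D$ such that

$$g_j\text{ is affine and nonconstant on }C_j,\qquad g_j=0\text{ on }C_{j+1}\cup\dots\cup C_N. \tag{3}$$

Put $g_N=0$. Given positive weights $w_j$, we write

$$\phi_0=0,\qquad\phi_j=w_1g_1+\dots+w_jg_j\quad\text{for }1\le j\le N.$$

Fix a ladder and a positive integer $M$, and let $R=M+n+N$. Fix $\delta>0$ such that every convex body in $D$ of volume at least $2^{-M}\min_i\operatorname{vol}(C_i)$ contains a ball of radius $\delta$.

Such a $\delta$ exists by the theorem of John (1948): a convex body in $\mathbb R^n$ contains an ellipsoid whose $n$-fold concentric dilation contains the body. In our case the ellipsoid has volume bounded from below and semiaxes bounded by the diameter of $D$. Its shortest semiaxis is therefore bounded from below.

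We now isolate the properties of a model that survive in a limit. A *type* $\tau$ consists of integers $1\le d<R$ and $0\le m\le M$, a nonempty set $A\subseteq\{1,\dots,N\}$, and vectors $h^i\in\{0,1\}^m$ for $i\in A$. There are finitely many types.

A *frame* of type $\tau$ for a continuous function $\psi$ on $D$ is a $d$-dimensional polytope $P\subset\mathbb R^d$ with at most $R$ facets, together with affine maps $x,y,z$ from $\mathbb R^d$ to $\mathbb R^n,\mathbb R,\mathbb R^m$, subject to two conditions.

**(F1)** Every vertex $v$ satisfies $x(v)\in D$, $y(v)=\psi(x(v))$ and $z(v)\in\{0,1\}^m$. Moreover, $\dim z(P)=m$.

**(F2)** For $i\in A$ the *slice* $S_i=\{v\in P:z(v)=h^i\}$ has dimension $n$, we have $y=\psi(x)$ on $S_i$, and $x(S_i)\cap C_i$ contains a ball of radius $\delta$.

**Lemma 1.** *Let $Q$ be a locally ideal model of $\psi$ of rank $m\le M$ and size at most $R$. Suppose that $Q$ is faithful over $C_i$ for all $i$ in a nonempty set $A$. Then $Q$ is a frame for $\psi$, of a type with this $m$, this $A$ and $d=\dim Q$.*

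*Proof.* Identify the affine hull of the polytope $Q$ with $\mathbb R^d$. Keep $m$ affinely independent coordinates of $z$; on $Q$ they determine the others. Then (F1) holds, and the solutions split according to $z$ into at most $2^M$ polytopes.

Let $i\in A$. The $x$-images of these polytopes cover $C_i$. So one of them, which we take as $S_i$, has an image that meets $C_i$ in volume at least $2^{-M}\operatorname{vol}(C_i)$. This intersection contains a ball of radius $\delta$. The center of the ball is interior to $x(S_i)$, and by faithfulness it has exactly one preimage in $S_i$. Hence $\dim S_i=n$. ∎

For $I\subseteq A$ let $K(P,I)$ be the linear space of all directions along which $z$ is constant and which are parallel to every facet of $P$ that contains $\bigcup_{i\in I}S_i$. Put

$$\kappa(P,I)=\dim K(P,I).$$

Thus $\kappa(P,\emptyset)=0$. For $I\neq\emptyset$, the space $K(P,I)$ consists of the directions with constant $z$ in the smallest face containing these slices.

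**Lemma 2.** *Let $P^\nu$ be frames of type $\tau$ for functions $\psi^\nu$ that converge uniformly to $\psi$. Then there is a frame $P$ of type $\tau$ for $\psi$ such that, along a subsequence,*

$$r(P)-\kappa(P,I)\le r(P^\nu)-\kappa(P^\nu,I)\quad\text{for all }I\subseteq A. \tag{4}$$

*Proof.* We first construct $P$. By John's theorem we can choose affine coordinates in which $P^\nu$ contains the unit ball and lies in the concentric ball of radius $d$. By (F1) the maps $x^\nu,y^\nu,z^\nu$ are uniformly bounded on $P^\nu$, so their coefficients are bounded. Each $P^\nu$ has at most $2^R$ vertices. After passing to a subsequence we can write

$$P^\nu=\operatorname{conv}\{v_\alpha^\nu:\alpha\in V\}=\{v:c_t^\nu\cdot v\le1\text{ for }1\le t\le r\},$$

where both descriptions are irredundant and $V$ and $r$ are fixed. Note that $1/d\le\|c_t^\nu\|\le1$. Passing to a further subsequence, we may assume the following.

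- The points $v_\alpha^\nu$, the vectors $c_t^\nu$ and the maps $x^\nu,y^\nu,z^\nu$ converge, to $v_\alpha$, $c_t$ and $x,y,z$.
- The centers of the balls in (F2) converge.
- The vectors $z_\alpha=z^\nu(v_\alpha^\nu)$ and the sets $V_t=\{\alpha:c_t^\nu\cdot v_\alpha^\nu=1\}$ do not depend on $\nu$.

Let $P=\operatorname{conv}\{v_\alpha:\alpha\in V\}$. It contains the unit ball, and

$$P=\{v:c_t\cdot v\le1\text{ for }1\le t\le r\}. \tag{5}$$

Indeed, these inequalities are valid for $P$. A point that satisfies all of them strictly lies in $P^\nu$ for large $\nu$, and hence in $P$. Such points are dense in the right-hand side of (5).

Thus $P$ has at most $r$ facets, and (F1) passes to the limit. For (F2) let

$$\Theta_i=\Big\{\theta\in\mathbb R_+^V:\sum_\alpha\theta_\alpha=1,\ \sum_\alpha\theta_\alpha z_\alpha=h^i\Big\}.$$

The slices $S_i^\nu$ and $S_i$ are the images of this fixed polytope under $\theta\mapsto\sum\theta_\alpha v_\alpha^\nu$ and $\theta\mapsto\sum\theta_\alpha v_\alpha$. Hence $S_i^\nu$ converges to $S_i$ in the Hausdorff metric. It follows that $\dim S_i\le n$, that $y=\psi(x)$ on $S_i$, and that $x(S_i)\cap C_i$ contains the limiting ball. The last fact gives $\dim S_i=n$. So $P$ is a frame of type $\tau$ for $\psi$.

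We next compare facets. Every facet of $P$ is defined by at least one of the $r$ inequalities in (5). Call it *single* if it is defined by exactly one index $t$, and *multiple* otherwise. If there are $\mu$ multiple facets, then

$$r(P)\le r-\mu. \tag{6}$$

Let $F$ be a single facet with index $t$, and let $F_t^\nu$ be the facet of $P^\nu$ with that index. A point $v$ in the relative interior of $F$ satisfies $c_s\cdot v<1$ for all $s\ne t$. For large $\nu$ the point $v/(c_t^\nu\cdot v)$ therefore lies in $F_t^\nu$, and it tends to $v$. Consequently

$$F=\operatorname{conv}\{v_\alpha:\alpha\in V_t\}. \tag{7}$$

We claim that $S_i\subseteq F$ implies $S_i^\nu\subseteq F_t^\nu$ for large $\nu$. Choose $n+1$ affinely independent points of $S_i$. By (7), each has the form $\sum\theta_\alpha v_\alpha$ with $\theta\in\Theta_i$ supported on $V_t$. The corresponding points $\sum\theta_\alpha v_\alpha^\nu$ lie in $S_i^\nu\cap F_t^\nu$ and are affinely independent for large $\nu$. Since $\dim S_i^\nu=n$, they span the affine hull of $S_i^\nu$. This proves the claim.

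Now fix $I$, and let $T$ be the set of indices of the single facets that contain $\bigcup_{i\in I}S_i$. Let $E^\nu$ be the space of directions along which $z^\nu$ is constant and which are orthogonal to $c_t^\nu$ for all $t\in T$. Define $E$ in the same way from $z$ and the $c_t$.

By the claim, $K(P^\nu,I)\subseteq E^\nu$ for large $\nu$. The rank of a matrix cannot increase in a limit, so $\dim E\ge\dim E^\nu$ for large $\nu$. Finally, $K(P,I)$ is cut out of $E$ by at most $\mu$ further equations, all coming from multiple facets. Therefore

$$\kappa(P,I)\ge\kappa(P^\nu,I)-\mu.$$

Together with (6) this gives (4). ∎

Let $\beta(\tau)$ be the minimum of $r(P)-d$ over all frames of type $\tau$ for the zero function, with $\beta(\tau)=\infty$ if there are none. Then $\beta(\tau)\ge1$, and equality holds exactly when one of these frames is a simplex.

**Lemma 3.** *Choose $w_1,w_2,\dots$ in this order, each positive and sufficiently small in terms of the preceding ones. Then every frame $P$ for $\phi_N$, of any type $\tau$, satisfies*

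$$r(P)\ge\beta(\tau)+m+n+|A|-1\ge m+n+|A|. \tag{8}$$

*Proof.* For a given type let $I_j=\{i\in A:i>j\}$. Put $\gamma_j=0$ for $j\notin A$, $\gamma_j=n$ for $j=\max A$, and $\gamma_j=1$ for the other $j\in A$. We first show that every frame $P$ for $\phi_j$, where $j\ge1$, satisfies

$$\kappa(P,I_{j-1})\ge\kappa(P,I_j)+\gamma_j. \tag{9}$$

For $j\notin A$ the two index sets agree. For $j\in A$ the space $K(P,I_{j-1})$ contains both $K(P,I_j)$ and the $n$-dimensional space of directions of $S_j$. This settles the case $j=\max A$, where $I_j$ is empty.

In the remaining case, (F1) gives $y\ge0$ on $P$. For $i\in I_j$, conditions (3) and (F2) show that $y$ vanishes on an $n$-dimensional part of $S_i$, and hence on all of $S_i$. So $y$ vanishes on the smallest face containing these slices, and it is constant along $K(P,I_j)$. On the other hand, $y=w_jg_j(x)$ on the part of $S_j$ above $C_j$, so $y$ is not constant on $S_j$. Some direction of $S_j$ therefore lies outside $K(P,I_j)$. This proves (9).

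We now choose the weights by induction so that, for all types, every frame $P$ for $\phi_j$ satisfies

$$r(P)-\kappa(P,I_j)\ge\beta(\tau)+m+\gamma_1+\dots+\gamma_j. \tag{10}$$

For $j=0$ this holds because $\kappa(P,I_0)\le d-m$.

Suppose that $w_1,\dots,w_{j-1}$ have been chosen, and that (10) fails for a sequence of positive values of $w_j$ tending to zero. Since there are finitely many types, we may assume that the violating frames $P^\nu$ have a common type $\tau$. By (9),

$$r(P^\nu)-\kappa(P^\nu,I_{j-1})<\beta(\tau)+m+\gamma_1+\dots+\gamma_{j-1}.$$

Lemma 2 yields a frame of type $\tau$ for $\phi_{j-1}$ that satisfies the same strict inequality. This contradicts the induction hypothesis. Hence (10) holds for all sufficiently small $w_j>0$.

For $j=N$ we have $I_N=\emptyset$ and $\gamma_1+\dots+\gamma_N=n+|A|-1$, which gives (8). ∎

## 3. Comparison of Model I with all faithful locally ideal models

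We return to one variable and assume $k\ge2$. Two models are *equivalent* if some affine bijection between them preserves $x$ and $y$ and maps the solutions of one onto the solutions of the other.

**Theorem 1.** *For any $a_0<\dots<a_k$ there is an increasing concave piecewise linear function $\phi$ with these breakpoints that has the following properties.*

*(i) Every faithful locally ideal model $Q$ of $\phi$ has rank $m\ge\lceil\log_2k\rceil$ and size*

$$r(Q)\ge k+1+\min\{m,k-1\}. \tag{11}$$

*(ii) Such a model satisfies (11) with equality if and only if $m=k-1$ and it is equivalent to Model I.*

*(iii) The least size of a faithful locally ideal model of $\phi$ is at least $k+1+\lceil\log_2k\rceil$ and at most $k+1+2\lceil\log_2k\rceil$.*

*(iv) A locally ideal model of $\phi$ that is faithful over $s\ge1$ of the intervals $[a_{i-1},a_i]$ has size greater than $s$.*

*Proof.* Take $n=1$, $N=k$, $M=2k$ and the ladder

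$$C_i=[a_{i-1},a_i],\qquad g_j(x)=\max\{a_j-x,0\}\quad\text{for }1\le j\le k-1.$$

Choose the weights as in Lemma 3 and put $\phi(x)=x-\phi_N(x)$. This function is increasing and concave, and its slope changes at every inner breakpoint. The substitution $y\mapsto x-y$ exchanges models of $\phi$ and of $\phi_N$ and preserves all the properties in question. So we may work with $\phi_N$.

In any model, the solutions with a given $z$ project onto a convex subset of the graph, and hence into a single piece. Thus at least $k$ vectors $z$ occur among the solutions. At most $2^m$ can occur, so $m\ge\lceil\log_2k\rceil$.

The models in (i)–(iv) are polytopes, so $r(Q)\ge\dim Q+1\ge m+1$. If $m>M$ or $r(Q)>R$, then $r(Q)>2k$. In that case (11) holds strictly, and (iv) holds as well. Otherwise Lemmas 1 and 3 apply. They give $r(Q)\ge s+m+1$ for a model that is faithful over $s\ge1$ intervals, which proves (iv). For a faithful model we take $A=\{1,\dots,k\}$ and obtain

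$$r(Q)\ge\beta(\tau)+k+m\ge k+m+1, \tag{12}$$

where $\tau$ is the type of $Q$. This proves (i). Since $\lceil\log_2k\rceil\le k-1$, part (iii) follows from (i) and the logarithmic model (2).

It remains to prove (ii). A model of rank $k-1$ that is equivalent to Model I has size $2k$, so equality holds for it.

Conversely, assume equality in (11). Then (12) applies and gives $m\le k-1$, $r(Q)=k+m+1$ and $\beta(\tau)=1$. Hence some frame $P$ of type $\tau$ is a simplex. Its dimension $d$ is that of $Q$.

The vectors $h^1,\dots,h^k$ of $\tau$ are distinct, because the corresponding slices of $Q$ project onto nondegenerate segments of different pieces. A slice is a face, since it is the preimage of a vertex of the unit cube. In every frame of type $\tau$ the slices $S_1,\dots,S_k$ are therefore pairwise disjoint edges.

Pairwise disjoint edges of the simplex $P$ have linearly independent directions, and $z$ is constant along the $k$ slices. Hence $d-m\ge k$, and

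$$k+m+1=r(Q)\ge d+1\ge k+m+1.$$

So $Q$ is itself a simplex, with $k+m+1$ vertices. It contains $k$ disjoint edges, which forces $m\ge k-1$. Thus $m=k-1$, and the vertices of $Q$ are exactly the endpoints of $S_1,\dots,S_k$.

Every nonempty set of solutions with constant $z$ is a face and so contains a vertex. It follows that $Q$ has no solutions outside these $k$ edges. Since the solutions cover the graph, $S_i$ projects onto the whole $i$th piece. The simplex (1) has the same structure. Matching the endpoints of corresponding edges defines the required affine bijection. ∎

The same lemmas apply in several variables. In part (i) below the model has to represent only the sum of the terms, so it may share variables and inequalities among them.

**Theorem 2.** *Let $M$ be a positive integer.*

*(i) Let $D\subset\mathbb R^n$ be a box whose $j$th side is divided into $k_j$ intervals. There is a separable function, affine on each cell of this grid, for which every faithful locally ideal model of rank $m\le M$ has size at least $k_1+\dots+k_n+m+1$.*

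*(ii) Let $D\subset\mathbb R^n$ be an $n$-dimensional polytope with a triangulation that has $W$ vertices. There is a continuous function, affine on each simplex, for which every faithful locally ideal model of rank $m\le M$ has size at least $W+m$.*

*Proof.* By Lemmas 1 and 3, a ladder of length $N$ yields a function for which these models have size at least $m+n+N$. (Models of size greater than $R$ satisfy this trivially.) So it suffices to give the ladders.

(i) Let $a_0^j<\dots<a_{k_j}^j$ be the division points of the $j$th side. Walk from the cell with index $(1,\dots,1)$ to the cell with index $(k_1,\dots,k_n)$, raising one index by one in each step. Let $C_1,\dots,C_N$ be the cells visited, so that $N=1+\sum_j(k_j-1)$. If step $i$ raises index $j$ from $\ell$ to $\ell+1$, put $g_i(x)=\max\{a_\ell^j-x_j,0\}$. Then (3) holds, and every weighted sum of the $g_i$ is separable.

(ii) List the $n$-simplices so that each one after the first shares an $(n-1)$-face with an earlier one. Each of these brings at most one new vertex. Keep the first simplex and those that bring a new vertex. This leaves $N=W-n$ simplices, which we number in reverse order, so that the first is $C_N$. For $j<N$ let $g_j$ be affine on each simplex of the triangulation, with value $1$ at the new vertex of $C_j$ and $0$ at all other vertices. That vertex belongs to none of $C_{j+1},\dots,C_N$, so (3) holds. ∎

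Faithfulness alone does not force linear size. We show this by a routine big-$M$ construction, which we call Model IV to continue Padberg's numbering.

Let $\phi$ be any continuous univariate function with $k$ linear pieces, and let $\rho=\lceil\sqrt k\rceil$. Assign a piece to each pair $(i,j)\in\{1,\dots,\rho\}^2$ so that every piece is used. Let the piece of $(i,j)$ be $y=\sigma_{ij}x+\pi_{ij}$ on the interval $[\underline a_{ij},\overline a_{ij}]$. With $\lambda,\eta\in\{0,1\}^\rho$ and a sufficiently large constant $L$, impose for all $i$ and $j$

$$\sum_i\lambda_i=\sum_j\eta_j=1,\qquad x=\sum_iu_i,\qquad a_0\lambda_i\le u_i\le a_k\lambda_i,\qquad\eta_j\ge0,$$

$$\sum_i\underline a_{ij}\lambda_i-L(1-\eta_j)\le x\le\sum_i\overline a_{ij}\lambda_i+L(1-\eta_j),$$

$$-L(1-\eta_j)\le y-\sum_i(\sigma_{ij}u_i+\pi_{ij}\lambda_i)\le L(1-\eta_j).$$

The remaining bounds on $\lambda$ and $\eta$ are implied. If $\lambda_i=\eta_j=1$, then $u_i=x$ and the other components of $u$ vanish. The rows with index $j$ then describe the piece of $(i,j)$, and the other rows containing $L$ are slack. So Model IV is a faithful model of size at most $7\lceil\sqrt k\rceil$.

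Padberg made the convex combination model locally ideal without adding inequalities. For Model IV no such repair is possible in general if faithfulness is kept: by Theorem 1, the size may have to grow from $O(\sqrt k)$ to more than $k$.

Our lower bounds are worst-case statements. The weights in Lemma 3 can be taken rational, but the proof does not estimate how fast they must decrease. The bounds concern exact models of the graph, with ideality required of the relaxation itself, as in Padberg's definition. It remains open whether every function has a locally ideal model of size $o(k)$ when faithfulness is not required. By Theorem 1(iv), such a model of our function would have to be unfaithful over all but $o(k)$ of the intervals.

## References

[1] Eggleston, H.G., B. Grünbaum and V. Klee (1964). "Some semicontinuity theorems for convex polytopes and cell-complexes", *Commentarii Mathematici Helvetici* 39, 165–188.

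[2] Fiorini, S., T. Rothvoß and H.R. Tiwary (2012). "Extended formulations for polygons", *Discrete & Computational Geometry* 48, 658–668.

[3] Huchette, J. and J.P. Vielma (2023). "Nonconvex piecewise linear functions: Advanced formulations and simple modeling tools", *Operations Research* 71, 1835–1856.

[4] John, F. (1948). "Extremum problems with inequalities as subsidiary conditions", in *Studies and Essays Presented to R. Courant on his 60th Birthday*, Interscience, New York, 187–204.

[5] Padberg, M. (1998). "Approximating separable nonlinear functions via mixed zero-one programs", Report R. 476, IASI-CNR, Rome. Also in *Operations Research Letters* 27 (2000), 1–5.

[6] Pashkovich, K. and S. Weltge (2015). "Hidden vertices in extensions of polytopes", *Operations Research Letters* 43, 161–164.

[7] Shitov, Y. (2020). "Sublinear extensions of polygons", arXiv:1412.0728v2.

[8] Vielma, J.P. (2018). "Embedding formulations and complexity for unions of polyhedra", *Management Science* 64, 4721–4734. Statements are numbered as in arXiv:1506.01417.

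[9] Vielma, J.P., S. Ahmed and G. Nemhauser (2010). "Mixed-integer models for nonseparable piecewise-linear optimization: Unifying framework and extensions", *Operations Research* 58, 303–315.

[10] Vielma, J.P. and G. Nemhauser (2011). "Modeling disjunctive constraints with a logarithmic number of binary variables and constraints", *Mathematical Programming* 128, 49–72.
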